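# Closed form vector alignment in noncompact matrix Lie groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Two observers measure the same vectors, with independent isotropic Gaussian errors whose variances have ratio $\rho$, and seek the maximum likelihood element of a matrix Lie group relating their frames. For rotations, the Kabsch algorithm gives the answer for every $\rho$. We show that for $\rho=1$ it extends to the Lorentz, symplectic and other classical groups preserving a form. One Hermitian eigendecomposition gives the global optimum, under an invertibility condition which holds at small noise.

We then determine how far such formulas extend. Call a solution closed form if it uses finitely many arithmetic operations, comparisons, square roots and symmetric eigendecompositions. Among identity components of real algebraic groups closed under transposition, in any representation, one exists for $\rho=1$ exactly for the products of classical groups, scaled compact classical groups and three additional spin groups. We give the corresponding list for every $\rho>0$. For the noncompact groups of determinant one in this class, no closed form exists at any $\rho\ne1$, including least squares ($\rho=0$), even at arbitrarily small noise. For the real orthogonal groups of any signature and the real symplectic groups, we determine all positive definite noise covariances which admit a closed form.

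## 1. Introduction

Suppose that two detectors in relative motion record the four-momenta of the same particles, and we want the Lorentz transformation which best reconciles the records. For rotations, the algorithms of Kabsch and Horn [3, 4] solve this problem with one matrix decomposition. Sha [1] explained why their derivations break down for an indefinite metric. He proposed an estimator based on the matrix logarithm, and in [2] extended it to the classical groups. That estimator is exact on noiseless data, but under noise it needs iterative refinement to reach the optimum. Both papers start from the premise that groups such as the Lorentz and symplectic groups have no analogue of the Kabsch algorithm.

We show that the premise depends on the noise. If only one detector is noisy, it is a theorem. If the two are equally noisy, it fails: one exchanges the time components between the records, runs the Kabsch algorithm, and undoes the exchange.

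First, we give this algorithm for the classical groups preserving a form (§2.1). Second, we classify the reductive groups and representations which have a closed form under equal noise (§2.2). The answer is a cubic identity in the Lie algebra. Third, we treat unequal and anisotropic noise (§3). Table 1 lists some consequences. Earlier work is discussed in §4, and the proofs are in the appendices.

**Table 1.** Existence of a closed form, in the sense of §2.2. Here $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

| Group | $\rho=1$ | $\rho\neq1$, including $\rho=0$ |
|---|---|---|
| $SO(n)$, $U(n)$, compact $Sp(n)$ | yes | yes |
| $SO(p,q)^0$, $U(p,q)$, $Sp(p,q)$ with $p,q\ge1$; $Sp(2n,\mathbb F)$; $SO(n,\mathbb C)$ with $n\ge2$ | yes | no |
| $SL(2,\mathbb C)\cdot U(1)$ on $\mathbb C^2$; $SL(2,\mathbb C)\cdot SU(2)$ on $\mathbb C^2\otimes\mathbb C^2$; $SL(2,\mathbb H)$ on $\mathbb H^2$ | yes | no |
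| $SL(n,\mathbb F)$ with $n\ge3$; $SU(p,q)$ with $p+q\ge3$; the exceptional simple groups | no | no |

## 2. The sign method

### 2.1 Problem statement and algorithm

The data are the $n\times m$ matrices $X=X_0+\sigma_AE_A$ and $Y=g_*X_0+\sigma_BE_B$. Here $X_0$ and $g_*\in G$ are unknown, and $E_A,E_B$ have independent standard Gaussian entries. Put $\rho=\sigma_A^2/\sigma_B^2$. Maximizing the likelihood over $X_0$ leaves the following problem.

> *Vector alignment at noise ratio $\rho$.* Minimize over $g\in G$
> $$F_\rho(g)=\operatorname{tr}\big[(Y-gX)^\dagger(I+\rho gg^\dagger)^{-1}(Y-gX)\big].$$

Thus $F_0=\|gX-Y\|_F^2$ is the objective of [1, 2]. The function $F_1$ is the sum of the squared distances from the columns of $Z=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ to the graph $\{(x,gx)\}$.

Let $G_M=\{g:g^\star Mg=M\}$, where $\star$ is the transpose or conjugate transpose and $M$ is unitary with $M^\star=\pm M$. Put $\Omega=\operatorname{diag}(M,-M)$.

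**Algorithm 1** (the sign method).

1. Form $S=ZZ^\dagger$ and the Hermitian matrix $\hat S=\frac12(S-\Omega^{-1}S^\star\Omega)$.
2. Let the columns of $\left[\begin{smallmatrix}Q_1\\Q_2\end{smallmatrix}\right]$ be a basis of eigenvectors for the positive eigenvalues of $\hat S$.
3. Return $Q_2Q_1^{-1}$.

Step 1 is the Lie algebra projection of [2], applied in dimension $2n$. No logarithm is taken, so no branch has to be chosen.

**Theorem 2.1 (Optimality of the sign method).** *If $\hat S$ is invertible, then $Q_1$ is square. If $Q_1$ is also invertible, then Algorithm 1 returns the unique global minimizer of $F_1$ on $G_M$. Both conditions hold near every noiseless data set with $X$ of full row rank.*

For $O(p,q)$, split the rows into spatial and temporal parts. The $n$-dimensional subspaces isotropic for $\Omega$ are given by $(y_s,x_t)=U(x_s,y_t)$ with $U\in O(n)$. Such a subspace is a graph exactly when the block $U_{22}$ is invertible, and then
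$$F_1(g)=\frac12\left\|U\begin{bmatrix}X_s\\Y_t\end{bmatrix}-\begin{bmatrix}Y_s\\X_t\end{bmatrix}\right\|_F^2,\qquad g=\begin{bmatrix}U_{11}-U_{12}U_{22}^{-1}U_{21}&U_{12}U_{22}^{-1}\\-U_{22}^{-1}U_{21}&U_{22}^{-1}\end{bmatrix}.\tag{1}$$
This is the exchange described in §1.

### 2.2 When is there a closed form?

A **closed form procedure** starts from the data and finitely many real constants, and performs finitely many steps. Each step is an arithmetic operation, a comparison, a real square root, or the computation of the eigenvalues of a real symmetric matrix of any size.

Pseudoinverses and the QR, Cholesky, polar, singular value and Hermitian eigenvalue decompositions are all available, in any combination. Nonsymmetric eigenvalue problems are excluded, since companion matrices would then solve every polynomial equation. Alignment **has a closed form** if, for each $m$, some procedure returns the minimizer whenever it exists and is unique.

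We regard complex and quaternionic matrices as real ones. A **reductive group** $G$ is the identity component of an algebraic subgroup of $GL(n,\mathbb R)$ closed under transposition. Its Lie algebra is $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with $\mathfrak k$ antisymmetric and $\mathfrak p$ symmetric. A **product** of groups acts block diagonally on orthogonal subspaces. Three kinds of factors occur.

* **Classical groups** are those whose Lie algebra is closed under $A\mapsto A^3$. They are the identity components of products of $GL(r,\mathbb R)$, $GL(r,\mathbb C)$, $GL(r,\mathbb H)$, $O(p,q)$, $U(p,q)$, $Sp(p,q)$, $Sp(2r,\mathbb F)$, $O(r,\mathbb C)$ and $O^*(2r)$, each acting on copies of its defining representation and its dual (§B.2).
* **Scaled compact groups** consist of the matrices $e^{t\gamma}k$, $t\in\mathbb R$. Here $\gamma$ is symmetric, $\gamma^2=I$, and $k$ ranges over a compact classical group commuting with $\gamma$.
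* **The three spin groups** are $SL(2,\mathbb C)\cdot U(1)$, $SL(2,\mathbb C)\cdot SU(2)$ and $SL(2,\mathbb H)=\mathrm{Spin}(5,1)$, acting on spinors. Precisely, $\mathfrak g$ is generated by $d$ anticommuting symmetric involutions and by a space $\mathfrak c$ of antisymmetric matrices commuting with them. Either $d=3$ and $\mathbb RI+\mathfrak c$ is a copy of $\mathbb C$ or $\mathbb H$, or $d=5$ and $\mathfrak c=0$.

**Theorem 2.2 (Classification for equal noise).** *For a reductive group $G$ and $\rho=1$, the following are equivalent.*

*(a) Alignment in $G$ has a closed form.*

*(b) The matrices $A^3$, $P^3$ and $PAP$ lie in $\mathfrak g$ for all $A\in\mathfrak k$ and $P\in\mathfrak p$.*

*(c) $G$ is a product of classical groups, scaled compact groups and copies of the three spin groups.*

*If these conditions fail, then for each $m\ge n$ there is a noiseless data set, with $X$ of full row rank, in every neighborhood of which each closed form procedure fails on a set of positive measure.*

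## 3. Behavior under unequal noise

### 3.1 Isotropic noise and least squares

The group $SO(1,1)^0$ shows why $\rho=1$ is special. In light cone coordinates $g=\operatorname{diag}(t,1/t)$, and
$$F_\rho=\frac{\|Y_+-tX_+\|^2}{1+\rho t^2}+\frac{\|tY_--X_-\|^2}{t^2+\rho}.$$
The denominators are proportional only for $\rho=1$, when the sum is a Rayleigh quotient.

**Theorem 3.1 (Classification for unequal noise).** *Let $G$ be reductive and let $0\le\rho<\infty$, $\rho\ne1$. If $\rho=0$, assume that $G\subset SL(n,\mathbb R)$. Alignment has a closed form if and only if condition (b) holds and $P^2\in\mathfrak g$ for all $P\in\mathfrak p$. Otherwise the last statement of Theorem 2.2 holds.*

*In particular, a noncompact reductive subgroup of $SL(n,\mathbb R)$ has no closed form at any $\rho\neq1$.*

The surviving factors are the compact classical groups, their scalings with $\gamma=I$, and the general linear groups on copies of the defining representation.

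### 3.2 Arbitrary Gaussian noise

Let the errors in the columns of $Z$ be independent Gaussian vectors with a known positive definite $2n\times2n$ covariance $\Sigma$. The objective $F_\Sigma$ is then the sum of squared distances to the graph, measured by the quadratic form $z^T\Sigma^{-1}z$.

**Theorem 3.2 (Admissible covariances).** *Let $G_M$ be $O(p,q)$ with $p+q=n$, or $Sp(n,\mathbb R)$ with $n$ even, where $n\ge2$. Minimizing $F_\Sigma$ on $G_M$ has a closed form if and only if $\Sigma\Omega$ has exactly two distinct eigenvalues.*

For example, independent Lorentz observers with covariances $\operatorname{diag}(aI_3,b)$ and $\operatorname{diag}(bI_3,a)$ admit a closed form for all $a,b>0$.

### 3.3 Higher radicals

For $SO(1,1)^0$ and $\rho=0$ the critical equation is a quartic, so allowing cube roots would change the list. It would not help with the Lorentz group.

**Proposition 3.3.** *Least squares alignment in $SO(p,1)^0$, $p\ge2$, has no closed form even if real roots of every order are allowed.*

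## 4. Discussion

For $G=GL(n)$, minimizing $F_1$ is the total least squares problem of Golub and Van Loan [5]. The closest precursor of Algorithm 1 known to us is the Riccati solution of De Moor and David [6] for symmetric matrices, whose graphs are isotropic for a skew form. Related eigenvalue problems occur in symplectic model reduction [9]. Eq. (1) uses the exchange operator, or Potapov–Ginzburg transform [7], and the embedding of classical groups in Grassmannians by their graphs is well known [8]. The scaled compact case extends Teunissen's solution for planar similarities [10]. Lemma B.1 is a standard argument on orbits of Cartan decompositions; see [16] for related nearness problems.

Baaijens and Draisma [11] counted critical points of the distance to several matrix groups. Xie, Zhu and Tang [12] determined when a semidefinite relaxation of the rectangular symplectic nearness problem is exact. Galois theory has been used against exact formulas in geometry and vision [13, 14, 15].

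Neither a large degree nor an unsolvable Galois group suffices here, since the Kabsch problem has both. Our obstruction, a relative of the *casus irreducibilis*, tracks complex conjugation inside the Galois group. We find an automorphism which cyclically permutes the optimum and a pair of nonreal critical points, and show that no closed form step can remove it.

## 5. Conclusion

The Kabsch algorithm extends to the noncompact classical groups when the two observers are equally noisy. Theorems 2.2 and 3.1 decide the existence of a closed form for every reductive group at every positive noise ratio. Two classifications remain open: least squares for reductive groups not contained in $SL(n,\mathbb R)$, and groups which are not closed under transposition. We have not studied the floating point behavior of Algorithm 1.

## Appendix A. Background

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$ and use the following facts about reductive groups [17].

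We have $G=K\exp\mathfrak p$ with $K=\exp\mathfrak k$. Every element of $\mathfrak k$, or of $\mathfrak p$, is $K$-conjugate into a given maximal abelian subspace. Either subspace extends to a Cartan subalgebra $\mathfrak h=\mathfrak t\oplus\mathfrak a$, with $\mathfrak t\subset\mathfrak k$ and $\mathfrak a\subset\mathfrak p$. This is its own centralizer, and the conjugates of $\mathfrak h_{\mathbb C}$ are dense in $\mathfrak g_{\mathbb C}$. Both $\mathfrak t$ and $\mathfrak a$ are Lie algebras of algebraic tori, so minimal linear relations among their weights can be taken with integer coefficients.

The space $\mathbb R^n$ is an orthogonal sum of lines and planes $V_j$ on which $H\in\mathfrak h$ acts by a real or complex scalar $\lambda_j(H)$. The real part of $\lambda_j$ is a form on $\mathfrak a$, and its imaginary part is a form on $\mathfrak t$.

**Cube criterion.** Each of $\mathfrak t$, $\mathfrak a$, $\mathfrak h_{\mathbb C}$ is closed under cubes if and only if its nonzero weights, counted once up to sign, are linearly independent. Indeed, independent weights serve as coordinates. Conversely, closure under cubes gives by polarization all odd polynomials in a generic element, and these take arbitrary values on the weights. Similarly, if the distinct nonzero weights of $\mathfrak a$ are independent, then $\mathfrak a$ is closed under squares.

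We also use the **uniform position theorem** [19, Chapter III, §1]: the generic hyperplane section of an irreducible complex projective curve of degree $d$ has Galois group $S_d$.

## Appendix B. Construction of the closed forms

Let $\Theta_g$ be the Hermitian involution equal to $I$ on the graph of $g$ and to $-I$ on its orthogonal complement. Then
$$F_1(g)=\tfrac12\operatorname{tr}S-\tfrac12\langle S,\Theta_g\rangle,\qquad \Theta_{ke^P}=\begin{bmatrix}-\tanh P&(\operatorname{sech}P)k^T\\k\operatorname{sech}P&k(\tanh P)k^T\end{bmatrix}.\tag{2}$$

### B.1 Proof of Theorem 2.1

The map $\tau(L)=\Omega^{-1}L^\star\Omega$ is an isometric involution which reverses products. A Hermitian involution $\Theta$ satisfies $\tau(\Theta)=-\Theta$ exactly when both its eigenspaces are isotropic for $\Omega$. Each then has dimension $n$.

The graph of $g$ is isotropic exactly when $g\in G_M$. In that case its complement $\{(-g^\dagger y,y)\}$ is isotropic too, because $g^\dagger\in G_M$. Hence $\langle S,\Theta_g\rangle=\langle\hat S,\Theta_g\rangle$ for $g\in G_M$.

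For invertible $\hat S$, the unique Hermitian involution maximizing $\langle\hat S,\Theta\rangle$ is $\operatorname{sign}\hat S$. This is an odd real polynomial in $\hat S$, so $\tau$ negates it. Its positive eigenspace is therefore isotropic of dimension $n$. If $Q_1$ is invertible, this eigenspace is the graph of $Q_2Q_1^{-1}$, which is thus the unique minimizer.

For noiseless data of full rank, $S$ and $\tau(S)$ are positive semidefinite, and their ranges are the graph of $g_*$ and its complement. Both invertibility conditions hold there, and they are open conditions. ∎

### B.2 The classical groups

**Lemma B.1.** *Let $\hat{\mathfrak g}$ be a real matrix Lie algebra closed under transposition, with antisymmetric part $\hat{\mathfrak k}$. Given a symmetric $S$, a closed form procedure produces a finite list containing every symmetric involution $\Theta\in\hat{\mathfrak g}$ which is a strict local maximizer of $\langle S,\cdot\rangle$ on its conjugation orbit under $\exp\hat{\mathfrak k}$.*

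*Proof.* Put $\hat S=\operatorname{proj}_{\hat{\mathfrak g}}S$. Stationarity in the direction $[\hat S,\Theta]\in\hat{\mathfrak k}$ gives $[\hat S,\Theta]=0$. So $\Theta$ lies in the centralizer $\mathfrak l$ of $\hat S$ in $\hat{\mathfrak g}$.

Antisymmetric elements of $\mathfrak l$ preserve the objective, so they commute with $\Theta$ by strictness. For symmetric $P\in\mathfrak l$, the antisymmetric matrix $[\Theta,P]\in\mathfrak l$ then both commutes and anticommutes with $\Theta$, and vanishes. Thus $\Theta$ is central in $\mathfrak l$. Compute the joint eigenspaces of the symmetric central elements, and list all choices of signs on them. ∎

Let $\mathfrak g$ be closed under cubes. Polarization gives $A^2B+ABA+BA^2\in\mathfrak g$. Subtracting $[A,[A,B]]$ gives $ABA\in\mathfrak g$, hence $ABC+CBA\in\mathfrak g$. Let $\mathcal J$ be the span of $I$ and the products $A\circ B=AB+BA$ with $A,B\in\mathfrak g$. The identity
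$$2(ABC-CBA)=[A,B]\circ C+[B,C]\circ A+[A,C]\circ B$$
shows that the unital subalgebra of $M_n(\mathbb R)\oplus M_n(\mathbb R)^{\rm op}$ generated by the pairs $(A,-A)$ is
$$\mathcal A=\{(J+B,J-B):J\in\mathcal J,\ B\in\mathfrak g\}.$$
It is semisimple, because its image under $(a,b)\mapsto\operatorname{diag}(a,b^T)$ is closed under transposition. Exchanging the two entries is an involution of $\mathcal A$ whose skew elements form $\mathfrak g$. The classification of semisimple algebras with involution [18] gives the list in §2.2.

The skew elements of $M_2(\mathcal A)$ for the form $\operatorname{diag}(1,-1)$ project onto the Lie algebra
$$\hat{\mathfrak g}=\left\{\begin{bmatrix}A&J-B\\J+B&A'\end{bmatrix}:A,A',B\in\mathfrak g,\ J\in\mathcal J\right\},$$
which is normalized by $\operatorname{diag}(I,g)$ for $g\in G$. Since $\tanh P\in\mathfrak g$ and $\operatorname{sech}P\in\mathcal J$, Eq. (2) gives $\Theta_g\in\hat{\mathfrak g}$.

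The displayed matrix moves the graph of $I$ with velocity $2B+A'-A\in\mathfrak g$. By translation, $\hat{\mathfrak g}$ acts on graphs by vector fields tangent to $G$ everywhere. So a unique minimizer of $F_1$ satisfies the hypothesis of Lemma B.1. Membership in $G$ is semialgebraic, so the procedure can keep the candidates which are graphs of elements of $G$ and return the best.

### B.3 The scaled and spin groups

Here every $P\in\mathfrak p$ is $\xi\gamma$ with $\gamma\in\mathfrak p$ and $\gamma^2=I$. Let $P_1,P_2$ be the projections of $XX^T,YY^T$ onto $\mathfrak p$. Put $\ell(k)=2\langle YX^T,k\rangle$ and $w(k)=k^TP_2k-P_1$. By Eq. (2),
$$\langle S,\Theta_{ke^{\xi\gamma}}\rangle=\ell(k)\operatorname{sech}\xi+\langle w(k),\gamma\rangle\tanh\xi .$$
This is a linear function on an open hemisphere. Its supremum is the square root of
$$\Psi(k)=\max(\ell(k),0)^2+n\|w(k)\|_F^2.$$
The supremum is attained at a unique point exactly when $\ell(k)>0$, and that point gives $e^{\xi\gamma}$ by square roots. So if $F_1$ has a unique minimizer, its factor $k$ is the only maximizer of $\Psi$ with $\ell(k)>0$. It remains to find $k$.

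*Scaled compact groups.* The function $w$ is constant. So $k$ is the unique maximizer of $\ell$ on a compact classical group, and §B.2 applies.

*The case $d=3$.* Write $k=qr$, with $q\in\mathrm{Spin}(3)$ a unit quaternion and $r$ a unit of $\mathbb RI+\mathfrak c$. Then $\ell(qr)=(Nq)\cdot r$ for a real matrix $N$, and $\|w\|_F^2$ is a quadratic form in $q$ alone. Hence $q$ is a top eigenvector of $|Nq|^2+n\|w\|_F^2$, and $r=Nq/|Nq|$. Uniqueness of $k$ forces the top eigenvalue to be simple.

*The case $d=5$.* Identify $K$ with $Sp(2)\subset M_2(\mathbb H)$, and the $K$-module $\mathfrak p$ with the traceless Hermitian matrices. Then $\ell(k)=\operatorname{Re}\operatorname{tr}(B^\dagger k)$ for some $B\in M_2(\mathbb H)$. Translating $k$ on both sides makes $P_1,P_2$ real diagonal. Further diagonal translations make three entries of $B$ real, and the fourth lies in some subfield $\mathbb R+\mathbb Ri$. Now $k\mapsto iki^{-1}$ preserves $\ell$ and $\Psi$. Uniqueness gives $k\in U(2)=SU(2)\cdot U(1)$, and the preceding eigenvalue problem finds it.

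Finally, $F_\rho$ is additive over the factors of a product. This proves (c)⇒(a) in Theorem 2.2.

## Appendix C. The obstruction

Throughout, $\Bbbk\subset\mathbb R$ is any countable field containing the constants of the procedure under consideration and the finitely many constants of our constructions. A real vector is **generic** if its coordinates are algebraically independent over $\Bbbk$. Almost every vector is generic.

### C.1 Cyclic triples

A **triple** consists of three disjoint nonempty finite sets of complex matrices, $T_0,T_1,T_2$, with $\overline{T_0}=T_0$ and $\overline{T_1}=T_2$. It is **cyclic over** a field $L\subset\mathbb R$ if some automorphism of $\mathbb C$ fixing $L$ permutes the three sets cyclically.

**Lemma C.1.** *A triple cyclic over $L$ remains cyclic over every field obtained from $L$ by closed form steps. Hence these steps cannot produce a matrix in $T_0$.*

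*Proof.* The result of a step lies in a finite Galois extension $L'/L$ contained in $\mathbb R$. The group of automorphisms fixing $L$ and permuting the three sets maps onto $S_3$. Those fixing $L'$ form a normal subgroup containing complex conjugation. Its image is a normal subgroup of $S_3$ containing a transposition, so it is $S_3$. Finally, a cyclic automorphism moves every matrix in $T_0$. ∎

Nondegenerate critical points continue analytically when a function is perturbed. The next lemma shows that cyclicity continues with them.

**Lemma C.2.** *Let $f_z(h)$ be rational over $\Bbbk$ in $z\in\mathbb R^N$ and in a point $h$ of a smooth variety. Suppose that a triple of nondegenerate critical points continues over a connected open set $U\subset\mathbb R^N$. If it is cyclic over $\Bbbk(z)$ for one $z\in U$, then it is so for every generic $z\in U$.*

*Proof.* List the points as a tuple $\omega(z)$, and let $\pi$ be the permutation induced by the given automorphism. The variety of pairs consisting of a parameter and a tuple of nondegenerate critical points is smooth of dimension $N$. Its $\Bbbk$-irreducible components are therefore disjoint.

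At the given $z$, the points $(z,\omega(z))$ and $(z,\pi\omega(z))$ are conjugate over $\Bbbk$, so they lie on one component. By connectedness this holds throughout $U$. For generic $z$, both are generic points of that component. They are then conjugate by an automorphism of $\mathbb C$ over $\Bbbk$, which necessarily fixes $z$. ∎

**Lemma C.3.** *Let $\mathcal C$ be an absolutely irreducible curve and $v:\mathcal C\to\mathbb C^4$ a rational map, both defined over $\Bbbk$. Let $\alpha\in\mathbb R^4$ be generic. If $h_0=\bar h_0$, $h_1$ and $\bar h_1$ solve $\alpha\cdot v=0$ and have linearly independent images under $v$, then they form a triple cyclic over $\Bbbk(\alpha)$.*

*Proof.* The three points determine $[\alpha]\in\mathbb P^3$ rationally and symmetrically. So they generate a field of transcendence degree three and form a generic point of $\mathcal C^3$. Their cyclic permutation is thus an automorphism of that field fixing $[\alpha]$. The scale $\alpha_1$ is transcendental over the field, so the automorphism extends to one of $\mathbb C$ fixing $\alpha$. ∎

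Near noiseless data $Z_0=(X_0,g_0X_0)$ with $X_0$ of full row rank, **the minimizer is unique and nondegenerate, and is the only critical point near $g_0$.** Indeed, a small value of $F_\rho(g)$ or $F_\Sigma(g)$ means that $g\hat X=\hat Y$ for some $(\hat X,\hat Y)$ near $Z_0$. This forces $g$ to be near $g_0$, where the Hessian is positive definite.

Call a problem **obstructed** if there is such a $Z_0$ with the following property. For every $\Bbbk$, there are data $Z$ arbitrarily near $Z_0$ and a triple cyclic over $\Bbbk(Z)$ whose set $T_0$ contains the minimizer.

**Lemma C.4.** *If a problem is obstructed, then each closed form procedure fails almost everywhere on some nonempty open subset of each neighborhood of $Z_0$.*

*Proof.* Intersect the three sets with the orbit of the minimizer under the automorphisms which fix $\Bbbk(Z)$ and permute the sets. The result is still a cyclic triple. Its points are conjugates of the minimizer, so they are nondegenerate critical points on the complexified group. Apply Lemma C.2 on a small ball about $Z$, and then Lemma C.1. ∎

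### C.2 Diagonal data

Fix a Cartan subalgebra $\mathfrak h$ as in Appendix A. Let $X$ and $Y$ act on $V_j$ by scalars $x_j>0$ and $y_j$, with zero columns appended if $m>n$. Put $a_j=x_j^2-\rho|y_j|^2$ and $b_j=\bar y_jx_j$. For $H\in\mathfrak h$ and $w_j=e^{\lambda_j(H)}$,
$$F_\rho(e^H)=\text{const}+\sum_j\dim V_j\,\frac{a_j|w_j|^2-2\operatorname{Re}(b_jw_j)}{1+\rho|w_j|^2}.\tag{3}$$
The data are recovered from $z=(a_j,b_j)_j$ in closed form, since $2x_j^2=a_j+(a_j^2+4\rho|b_j|^2)^{1/2}$.

For such data, a critical point $g$ on $\exp\mathfrak h$ is critical on $G$. To see this, write the derivative along $e^{tA}g$ as $\langle D,A\rangle$. The matrix $D$ is built from $g$, $XX^T$, $YX^T$, $YY^T$ and their transposes, so it commutes with $\mathfrak h$. The projection onto $\mathfrak g$ commutes with $\operatorname{ad}\mathfrak h$, so $\operatorname{proj}_{\mathfrak g}D\in\mathfrak h$. It therefore vanishes.

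We use splittings $\mathfrak h=\mathfrak h_1\oplus\mathfrak h_2$, with $\mathfrak h_1$ the Lie algebra of an algebraic torus, and linear spaces $\mathcal Z$ of coefficients with two properties:

* For $z\in\mathcal Z$, the sum (3) is even in the $\mathfrak h_2$ component.
* $\mathcal Z$ contains the coefficients of all noiseless diagonal data with true element in $\exp\mathfrak h_1$.

Let $f_z$ be the restriction of the sum to $\exp\mathfrak h_1$, extended rationally to the complexified torus. Its critical points in $\exp\mathfrak h_1$ are critical on $G$.

**Lemma C.5.** *Let $z^0\in\mathcal Z$ be noiseless with true element $g_0\in\exp\mathfrak h_1$, where some blocks may have $x_j=y_j=0$. Suppose that $f_{z^0}$ has a triple of nondegenerate critical points, away from the poles of all terms of (3), with $g_0\in T_0$. Suppose that, for every $\Bbbk$, its continuation is cyclic over $\Bbbk(z)$ at some $z\in\mathcal Z$ arbitrarily near $z^0$. Then the problem is obstructed.*

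*Proof.* By Lemma C.2, the triple is cyclic at every generic point of a small ball $U\subset\mathcal Z$ about $z^0$. Fill the empty blocks with small noiseless data. This gives $z^1\in U$ whose data have full rank, and at which the continuation of $g_0$ is still $g_0$.

For $z$ near $z^1$, this continuation is a critical point on $G$ near $g_0$, hence the minimizer. For generic such $z$, Lemma C.1 shows that the triple stays cyclic when the data $Z$ are recovered from $z$. ∎

### C.3 Relations among weights

**Proposition C.6.** *The problem is obstructed in each of the following cases.*

1. *$\rho=1$, and the nonzero weights of $\mathfrak t$, counted once up to sign, are dependent.*
2. *$\rho>0$, and the distinct nonzero weights of $\mathfrak a$, counted once up to sign if $\rho=1$, are dependent.*
3. *$\rho=0$, and a nonempty positive combination of nonzero weights of $\mathfrak a$ vanishes.*

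*Proof.* In case 1, take $\mathfrak h_1=\mathfrak t$, require $a_j=0$, and divide the weights by $i$. In the other cases, take $\mathfrak h_1=\mathfrak a$ and require $b_j$ to be real. Put $\delta_0=\frac12\log\rho$ in case 2, and $\delta_0=0$ otherwise.

Up to a constant, the term of (3) with weight $\ell$ is an arbitrary real combination of two functions of $\xi=\ell+\delta_0$. In the three cases these are
$$(\varphi_1,\varphi_2)=(\cos\xi,\sin\xi),\qquad(\tanh\xi,\operatorname{sech}\xi),\qquad(e^{2\xi},e^\xi).$$
The first two spans are invariant under $\xi\mapsto-\xi$.

*Reduction to a curve.* Choose a minimal relation $\sum_{j=1}^sr_j\ell_j=0$ with nonzero integers $r_j$, all positive in case 3. Order it so that $\mu=|r_1|$ is smallest, and put $\nu=\sum_{j\ge2}|r_j|\ge\mu$. The variables $\xi_j=\operatorname{sign}(r_j)(\ell_j+\delta_0)$ satisfy $\sum|r_j|\xi_j=\mu\delta$ for a real constant $\delta$. The equality $\nu=\mu$ forces $s=2$ and $\ell_2=-\ell_1$. This occurs only in case 2 with $\rho\ne1$, and then $\delta\ne0$.

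Extend $\ell_2,\dots,\ell_s$ to a basis of $\mathfrak h_1^*$ by further weights $\ell_j$, $j>s$. Consider
$$f=\mu\,\phi(\xi_1)+\sum_{j=2}^s|r_j|\chi(\xi_j)+\sum_{j>s}\omega_j(\ell_j),$$
where $\phi,\chi\in\operatorname{span}(\varphi_1,\varphi_2)$, and $\omega_j$ is a fixed nonzero noiseless term with its minimum at $0$. Let $\mathcal C$ be the curve
$$\xi_1=\delta+\nu u,\qquad\xi_2=\dots=\xi_s=-\mu u,\qquad\ell_j=0\quad(j>s).$$
It is a coset of a one-dimensional algebraic torus. A point of $\mathcal C$ is critical for $f$ exactly when
$$\phi'(\delta+\nu u)=\chi'(-\mu u).\tag{4}$$
The Hessian splits into the direction of $\mathcal C$, the directions with $d\xi_1=0$ and $d\ell_j=0$ for $j>s$, and the remaining variables $\ell_j$. So a simple root of (4) with $\chi''(-\mu u)\neq0$ is a nondegenerate critical point.

Eq. (4) has the form $\alpha\cdot v=0$, where $\alpha$ lists the coefficients of $\phi$ and $-\chi$. Here $v=(v_+,v_-)$ lists $(\varphi_1',\varphi_2')$ at $\delta+\nu u$ and at $-\mu u$.

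*A nonreal root.* Take $\phi=\beta\phi_0$, where $\phi_0$ and $\chi$ are nonzero noiseless terms for the point $u=0$. That point is a nondegenerate minimum of $f$ for $\beta>0$. Eq. (4) holds when
$$R(u):=\chi'(-\mu u)/\phi_0'(\delta+\nu u)=\beta.$$
After normalizing the terms, $R$ tends to zero in the following limits.

1. As $w=e^{iu}\to\infty$, we have $R\sim-w^{\mu-\nu}$.
2. As $\delta+\nu u\to i\pi/2$, the denominator has a pole. The numerator does not, because $\mu<\nu$ or $\delta\ne0$.
3. As $w=e^u\to\infty$, we have $R\sim-w^{-(2\nu+\mu)}$.

In each case $R$ is holomorphic and nonconstant in a local coordinate at the limit. So for small $\beta>0$ there is a simple root $u_1$ approaching the limit. It avoids the zeros of $\chi''(-\mu u)$ and the poles of the terms of (3), which are isolated in that coordinate. In case 3, choose it with $\arg w\to\pi/(2\nu+\mu)$.

*Independence.* We claim that at $u_1$, as $\beta\to0$,
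$$|v_+|\,|v_-|=o\big(|\det(v_+,\bar v_+)|\big).$$
In cases 1 and 2, the direction of $v_+$ tends to $(1,\pm i)$, and $|v_-|=o(|v_+|)$. In case 3, $v_+=(2t^2,t)$ with $t=w^\nu$, whose argument has a limit in $(0,\pi/2)$. The determinant then has order $|t|^3$, while $v_-\to0$. This proves the claim.

Since $v_-(0)\neq0$, expanding a $3\times3$ minor shows that $v(0),v(u_1),v(\bar u_1)$ are independent for small $\beta$. Fix such a $\beta$. Lemma C.3 applies at all nearby generic $\alpha$, and Lemma C.5 finishes the proof. ∎

Now suppose that $\mathfrak t$ and $\mathfrak a$ are closed under cubes. Then there are bases $\epsilon_j$ of $\mathfrak a^*$ and $\theta_l$ of $\mathfrak t^*$ such that each weight has real part $0$ or $\pm\epsilon_j$, and imaginary part $0$ or $\pm\theta_l$. Call $\mathfrak h$ **separated** if, for each $l$, all weights with imaginary part $\pm\theta_l$ have the same real part up to sign.

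**Proposition C.7.** *In this situation, if $\rho=1$ and $\mathfrak h$ is not separated, the problem is obstructed.*

*Proof.* After relabeling, one block has weight $\pm\epsilon_1\pm i\theta_1$. Another has imaginary part $\pm\theta_1$ and real part different from $\pm\epsilon_1$. Let $\mathfrak h_1$ be the plane on which all coordinates except $\xi=\epsilon_1$ and $\theta=\theta_1$ vanish. Define $\mathcal Z$ by requiring $a_j=0$ on blocks involving another $\epsilon$, and $b_j\in\mathbb R$ on blocks involving another $\theta$.

Write $\sin\psi=\tanh\xi$ and $\cos\psi=\operatorname{sech}\xi$. The two blocks give the functions
$$-f=\sin\psi+(\cos\psi+\beta_1)\cos\theta+\beta_2\sin\theta,$$
with critical equations
$$\cos\psi=\sin\psi\cos\theta,\qquad(\cos\psi+\beta_1)\sin\theta=\beta_2\cos\theta.$$
Solutions come in pairs $(\psi,\theta)$, $(-\psi,\theta+\pi)$.

At $\beta=(2,0)$ the coefficients are noiseless, with true element $(\pi/4,0)$. Let $T_0$ be its pair. Let $T_1$ be the pair
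$$\cos\psi=-2,\qquad(\sin\psi,\cos\theta,\sin\theta)=\pm\big(i\sqrt3,\ 2i/\sqrt3,\ \sqrt{7/3}\big),$$
and let $T_2=\overline{T_1}$. The Hessian is definite on $T_0$. On $T_1$ its determinant is $-\sin^2\psi\sin^2\theta=7$.

The point $[w:s:c]=[\cos\psi\sin\theta:\sin\theta:\cos\theta]$ lies on the quartic
$$w^2(2c^2+s^2)=s^2c^2$$
and on the line $w+\beta_1s=\beta_2c$. The quartic is irreducible, since $2c^2+s^2$ is not a square. For generic $\beta$, each of the four intersection points comes from exactly one pair of solutions. By uniform position, an automorphism over $\Bbbk(\beta)$ cycles our three pairs. Apply Lemma C.5. ∎

## Appendix D. Proofs of the classification theorems

### D.1 Proof of Theorem 2.2

Choose $\mathfrak h=\mathfrak t\oplus\mathfrak a$ with $\mathfrak a$ maximal abelian in $\mathfrak p$. If $\mathfrak k$ and $\mathfrak p$ are closed under cubes, then so are $\mathfrak t$ and $\mathfrak a$, because $\mathfrak h$ is its own centralizer. Consider the condition

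**(W)** $\mathfrak k$ and $\mathfrak p$ are closed under cubes, and $\mathfrak h$ is separated.

If (W) fails, the problem is obstructed. This follows from Proposition C.6, applied to maximal abelian subspaces of $\mathfrak k$ and $\mathfrak p$, and from Proposition C.7. By Lemma C.4 and Appendix B, it remains to prove (c)⇒(b)⇒(W)⇒(c).

*(c)⇒(b).* For classical groups, see §B.2. For the other factors $P^2$ is scalar, so $P^3\in\mathfrak g$ and $PAP=P^2A-\frac12[P,[P,A]]\in\mathfrak g$. Their algebras $\mathfrak k$ are classical: for the spin groups they are $\mathfrak u(2)$, $\mathfrak{so}(4)$ and $\mathfrak{sp}(2)$, on copies of the defining representation.

*(b)⇒(W).* Suppose that $\theta_l$ occurs in a weight with real part $\pm\epsilon_j$. Let $P\in\mathfrak a$ and $A\in\mathfrak t$ be the dual basis vectors for $\epsilon_j$ and $\theta_l$. Then $PAP\in\mathfrak t$, and that weight gives $\theta_l(PAP)=1$. A weight involving $\theta_l$ with any other real part would give $\theta_l(PAP)=0$.

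*(W)⇒(c): splitting into factors.* Let $\Lambda$ consist of the nonzero weights of $\mathfrak h_{\mathbb C}$ and their negatives. Let $\Lambda_j$ be those with real part $\pm\epsilon_j$, and $\Lambda_0$ those with real part zero. By separation, $\mathfrak h_{\mathbb C}^*$ is the direct sum of their spans $E_j$.

The set $\Lambda_0$ is independent up to sign. For $j\ge1$, the set $\Lambda_j$ consists of the forms $\pm\epsilon_j\pm i\theta_l$ for certain $l$, and possibly $\pm\epsilon_j$. Suppose that $\Lambda_j$ is dependent up to sign. Then $\dim E_j\ge2$, and any two of its lines occur in a common minimal relation. Every minimal relation lies within one $E_i$, so the Weyl group permutes the dependent sets.

A reflection fixes a hyperplane, which meets $E_j$ nontrivially. It therefore preserves $E_j$, and also the sum $E'$ of the other $E_i$. Hence every root lies in $E_j$ or in $E'$.

No root $\alpha$ belongs to $\Lambda_j$. Otherwise $\alpha$ would be a combination of weights $\lambda\in\Lambda_j$ different from $\pm\alpha$, one of which pairs nontrivially with its coroot. One of $\lambda\pm\alpha$ would then be a nonzero weight in $E_j$ with real part $0$ or $\pm2\epsilon_j$, which is impossible.

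Let $V\subset\mathbb R^n$ be the subspace carrying the weights in $\Lambda_j$. Adding roots to weights now shows that root vectors for $E_j$ preserve $V_{\mathbb C}$ and annihilate $V^\perp$. Root vectors for $E'$ do the reverse. The algebra $\mathfrak h$ splits accordingly, so $G$ has a factor acting on $V$ alone. For this factor, $\mathfrak a$ is a line whose weights are $\pm\epsilon_j$. Thus $P^2$ is scalar for every $P$ in its symmetric part.

After these factors are removed, the remaining weights are independent up to sign. The remaining Cartan subalgebra is closed under cubes, and by density so is the remaining Lie algebra. That factor is classical.

*(W)⇒(c): the factors with $P^2$ scalar.* Here $\mathfrak p$ has a basis of anticommuting involutions $\gamma_1,\dots,\gamma_d$. Their commutators induce all infinitesimal rotations of $\mathfrak p$. Hence $\mathfrak k=\mathfrak{spin}(d)\oplus\mathfrak c$, with $\mathfrak c$ commuting with $\mathfrak p$.

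If $d=1$, the group is scaled compact. If $d$ is even, a maximal abelian subspace of $\mathfrak k$ is a Cartan subalgebra of $\mathfrak g$. It is closed under cubes, so the group is classical.

Let $d=2l+1\ge3$. The weights of $\mathfrak k$ are $i(\pm\phi_1\pm\dots\pm\phi_l+\omega)$, where $i\omega$ ranges over the weights of $\mathfrak c$. All signs occur, since conjugation by $\gamma_{2j}\gamma_d$ reverses only $\phi_j$. If $\mathfrak c$ has rank $r$ and $w$ distinct weights, the cube criterion gives
$$2^{l-1}w\le l+r,\qquad\text{while}\qquad w\ge\max(1,2r).$$
The solutions are $(l,r,w)=(1,0,1)$, $(1,1,2)$ and $(2,0,1)$. The first is the classical group $SL(2,\mathbb C)=Sp(2,\mathbb C)$. In the second, $\mathfrak c$ is $\mathfrak u(1)$ or $\mathfrak{su}(2)$, and its elements have scalar squares, so $\mathbb RI+\mathfrak c$ is $\mathbb C$ or $\mathbb H$. The third is $\mathrm{Spin}(5,1)$. ∎

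### D.2 Proof of Theorem 3.1

Let $\rho=0$. Since $\mathfrak g$ is traceless, $\mathfrak p$ is closed under squares only if $\mathfrak p=0$. In that case $F_0=2F_1$, and Theorem 2.2 applies. If $\mathfrak p\ne0$, the trace gives a positive relation among the nonzero weights of $\mathfrak a$. Case 3 of Proposition C.6 applies.

Let $\rho>0$. If $\mathfrak p$ is not closed under squares, case 2 of Proposition C.6 applies. Otherwise let $e$ be the orthogonal projector onto the $\mathfrak g$-invariant subspace $\mathfrak p\,\mathbb R^n$. It is a polynomial without constant term in $\sum P_j^2$, for a basis $P_j$ of $\mathfrak p$. So $e$ is a central element of $\mathfrak g$, and $G$ acts orthogonally on $\ker e$.

Put $e'=I-e$, $D=\sqrt\rho\,e+e'\in G$ and $\kappa=\sqrt{2/(1+\rho)}$. Then
$$F_\rho(g;X,Y)=F_1\big(Dg;\ (\rho^{-1/2}e+\kappa e')X,\ (e+\kappa e')Y\big).$$
This invertible change of data preserves noiseless data and reduces the claim to Theorem 2.2. ∎

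### D.3 Proof of Theorem 3.2

Call an $n$-dimensional $\Omega$-isotropic subspace Lagrangian, and extend $F_\Sigma$ to all of these. The graphs of $G_M$ form a dense open subset. For $O(p,q)$ this follows from Eq. (1). For the symplectic group it holds because the Lagrangians form a connected analytic manifold.

A linear change of coordinates on $\mathbb R^{2n}$ preserves the spectrum of $\Sigma\Omega$. In the symmetric case, arrange that $\Omega=\operatorname{diag}(I,-I)$ and that $\Sigma=\operatorname{diag}(\Sigma_A,\Sigma_B)$ is diagonal. In the skew case, Williamson's normal form makes $\Sigma$ scalar on each canonical plane. In the new coordinates we have an alignment problem for $O(n)$ or $Sp(n,\mathbb R)$, with
$$F_\Sigma(g)=\operatorname{tr}\big[(Y-gX)^T(\Sigma_B+g\Sigma_Ag^T)^{-1}(Y-gX)\big].$$

*Two eigenvalues.* Here $F_\Sigma$ is a positive multiple of $F_1$ in the new coordinates. A unique minimizer on $G_M$ is a strict local minimizer among Lagrangians. Lemma B.1, for the Lie algebra of $\Omega$, lists it among finitely many candidates. Return the best candidate which is a graph in the original coordinates.

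*More than two eigenvalues.* It suffices to show that the new problem is obstructed. Indeed, near noiseless data its minimizer is the unique best Lagrangian and depends analytically on the data. By density it is a graph in the original coordinates for almost all such data. Lemma C.4 then applies to the original problem as well.

It also suffices to obstruct one $2\times2$ block. Give the other blocks noiseless identity data. By symmetry under sign changes of blocks, the unique minimizer is block diagonal.

In the skew case, pair two canonical planes with different variances. This gives $SL(2,\mathbb R)$ with $\rho\neq1$, which is obstructed by Proposition C.6.

In the symmetric case, exchange and reorder the coordinates so that the block has $\Sigma_A=\operatorname{diag}(a_1,a_2)$ and $\Sigma_B=\operatorname{diag}(b_1,b_2)$, with $a_1\ge a_2$ and $b_1>b_2$. Let $R$ be the rotation by $\theta$, and write $c=\cos\theta$, $s=\sin\theta$. The determinant of $W=\Sigma_B+R\Sigma_AR^T$ is a positive multiple of
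$$\Delta=1-\kappa c^2,\qquad\kappa=\frac{(a_1-a_2)(b_1-b_2)}{(a_1+b_2)(a_2+b_1)}\in[0,1).$$
The entries of $\operatorname{adj}W$, $(\operatorname{adj}W)R$ and $R^T(\operatorname{adj}W)R$ span the trigonometric polynomials of degree at most two. As $S$ ranges over symmetric matrices, the objectives are therefore all such polynomials divided by $\Delta$. Modulo constants this space has dimension four. Let $v$ list the derivatives of a basis.

We now choose noiseless data $Y=X$ whose objective $f$ has a nondegenerate nonreal critical point $\theta_1$. We also choose two members $f_1,f_2$ of the space.

* If $\kappa>0$, take $X=I$, so that $f\propto(1-c)/\Delta$. At $\theta_1$ let $c=1+i\gamma$, where $\gamma^2=1/\kappa-1$. For $f_1=1/\Delta$ and $f_2=s(1-c)/\Delta$, we get $f_1'/f_2'=\gamma^{-2}\tan\theta_1$ there. This is nonreal, because $\tan^2\theta_1=c^{-2}-1$ is nonreal.
* If $\kappa=0$, take $X$ diagonal, nonscalar and near $I$. Then $f\propto(1-c)(1+\varepsilon c)$ with $\varepsilon\ne0$ small. At $\theta_1$ let $c=(\varepsilon-1)/(2\varepsilon)$, so that $s$ is imaginary. For $f_1=c$ and $f_2=s(1-c)$, the ratio $f_1'/f_2'=-s/((1-c)(1+2c))$ is again nonreal.

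At $\theta=0$, both $f_1'$ and $f_2'$ vanish and $(s/\Delta)'$ does not. Hence $v(0),v(\theta_1),v(\bar\theta_1)$ are independent, and Lemma C.3 applies at all nearby generic coefficients $\alpha$.

To realize these by data, add a small rational multiple of $\Sigma$ to the noiseless matrix $S$. This makes it positive definite and changes the objective by a constant. Perturb it affinely in $\alpha$ and take $Z=S^{1/2}$. Lemma C.1 shows that the problem is obstructed. ∎

### D.4 Proof of Proposition 3.3

Let $n=p+1$ and $\eta=\operatorname{diag}(I_p,-1)$. The last row $u^T$ of $g$ ranges over the upper sheet of $u^T\eta u=-1$, and $g^Tg=\eta+2uu^T$.

Take $X=\operatorname{diag}(1,2,\dots,2,1)$ and $C=X^2$. Let $Y$ have last row $2b^TX^{-1}$ and all other rows zero. Here $(b_1,b_2,b_n)$ is positive and generic, and the other $b_j$ vanish. Up to a constant, $F_0=2(u^TCu-2b^Tu)$. The equation
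$$\frac{b_1^2}{(1+\lambda)^2}+\frac{b_2^2}{(4+\lambda)^2}-\frac{b_n^2}{(1-\lambda)^2}+1=0$$
has a root in $(-1,1)$, where $C+\lambda\eta$ is positive definite. By strict convexity of the Lagrangian, every minimizer has $u=(C+\lambda\eta)^{-1}b$. So every minimizer determines $\lambda$ rationally.

The equation is a generic plane section of the sextic curve $[(1+\lambda)^{-2}:(4+\lambda)^{-2}:(1-\lambda)^{-2}:1]$, which $\lambda$ parametrizes birationally. By uniform position, its Galois group over $\Bbbk(b_1^2,b_2^2,b_n^2)$ is $S_6$. For small $b_n$, four of its roots are nonreal.

The group continues to contain $A_6$ after every step, including the square roots which produce the data. Over a real Galois extension it becomes a normal subgroup containing the nontrivial complex conjugation. A radical lies in a solvable Galois extension, over which $A_6$ also survives. Hence $\lambda$ is never obtained. ∎
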